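# Input Saturation Amplifies Outliers: Sharp Laws of Large Numbers for the Consensus Value on Expanders, Rings and Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value on which single integrators agree when the standard consensus protocol acts through inputs with a common saturation level. For nonnegative initial states on any digraph with a directed spanning tree, we determine this value up to universal factors, using hitting probabilities of a random walk. For independent copies of a finite-variance variable $X$ and bounded in-degrees, we determine its variance up to factors independent of the digraph. We then consider directed rings, tori of dimension at least three, and bounded-degree expanders whose sizes grow at most geometrically. On these networks, for arbitrary $X$, the suitably centered consensus value tends to zero in probability if and only if $r^2\,\mathbb P(|X|>r)\to0$. Its variance is $O(1/n)$ if and only if $\mathbb EX^4<\infty$. Both exponents are twice those of the unsaturated protocol. On undirected rings they are $3/2$ and $3$. The corresponding criterion for bounded fluctuations also holds under event-triggered communication with uniformly exponentially decaying thresholds.

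## 1 INTRODUCTION

A basic use of consensus is to pool noisy measurements. On a strongly connected balanced digraph, the standard protocol computes the mean of the initial states (Olfati-Saber and Murray, 2004). If these are independent copies of $X$, the suitably centered mean tends to zero in probability exactly when $r\,\mathbb P(|X|>r)\to0$ (Feller, 1971, Section VII.7). Golub and Jackson (2010) treat weighted means and call such convergence the wisdom of crowds.

Bounded actuators do not prevent agreement. Li et al. (2011) prove that the saturated protocol reaches consensus on every digraph with a directed spanning tree. Yi et al. (2017) give a different Lyapunov proof, extend it to event-triggered communication, and show that saturation ends in finite time. Xu et al. (2026) treat more general actuator imperfections. The mean, however, is not conserved while saturation lasts. For the related sign protocol on undirected graphs, Cortés (2006) finds that the limit is the midpoint of the two extreme initial states. Kia et al. (2013) recover the mean by computing it in auxiliary states.

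Accuracy in large networks has been studied for several other dynamics. Frasca and Hendrickx (2013) and Elboim et al. (2022) estimate the variance of the limit of randomized linear averaging. Amir et al. (2021) prove approximate learning for a nonlinear averaging rule with bounded initial errors. Zuo (2026) relates moments of the initial states to the convergence time of edge averaging. These results do not cover input saturation, and we know of no law of large numbers for the saturated protocol.

In this paper, we ask whether a large network of saturated agents still averages out its errors. One might expect clipping to protect the network from outliers, but it has the opposite effect. An agent at distance $r$ from the others, with speed limit $h$, needs a time of order $r/h$ to reach them, and it acts as a leader in the meantime. Our contributions are the following.

1. For nonnegative initial states and any digraph with a directed spanning tree, we bound the consensus value from both sides by one explicit quantity, with universal constants.
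2. For independent, identically distributed (i.i.d.) initial states with finite variance, we give matching variance bounds on all such digraphs with bounded in-degrees.
3. For families of networks with a range profile (Definition 1), which include expanders, rings and tori, we find the exact conditions for the weak law of large numbers and for variance $O(1/n)$. For some symmetric errors with finite mean, the error grows with the number of agents.
4. The criteria for boundedness and divergence carry over to the event-triggered law of Yi et al. (2017), under uniform bounds on its parameters.

Section 2 collects preliminaries. Sections 3 and 4 treat continuous and event-triggered communication. Section 5 works out examples, and Section 6 concludes. The two longer proofs are in the appendices.

**Notations:** $\mathbf e_b$ is the $b$-th unit vector, and inequalities between vectors are componentwise. We write $f\asymp g$ if $f/g$ lies between two positive constants. The symbols $\mathbb P,\mathbb E$ refer to the initial states, and $\mathbf P,\mathbf E$ to an independent random walk. For a random variable $X$, put $\bar F(r)=\mathbb P(|X|>r)$ and $m(r)=\mathbb E[|X|;|X|>r]$.

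## 2 PRELIMINARIES

### 2.1 Algebraic Graph Theory and Random Walks

Let $\mathcal G$ be a weighted digraph on agents $1,\dots,n$, with $a_{ij}>0$ when $i$ receives information from $j\ne i$ and $a_{ij}=0$ otherwise. The in-degrees $\deg_i=\sum_ja_{ij}$ are bounded by a number $D>0$. The Laplacian is $L=\operatorname{diag}(\deg_i)-(a_{ij})$. We always assume that $\mathcal G$ has a directed spanning tree. There is then a unique probability vector $\xi$ with $\xi^\top L=0$.

Let $(Y_s)$ be the right-continuous Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$. Its stationary distribution is $\xi$. For a set $B$ of agents, define

$$p_B(t)=\mathbf P_\xi(Y_s\in B\text{ for some }s\in[0,t]),\qquad p_b=p_{\{b\}}.$$

These functions are continuous and nondecreasing. We use the following standard facts.

**Lemma 1.** *Let $t>0$.*

*(i) $p_B(kt)\le kp_B(t)$ for integers $k\ge1$, and $\xi_b\le p_b(t)\le(1+Dt)\xi_b$.*

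*(ii) From any starting point, the expected number of agents visited during $[0,t]$ is at most $1+Dt$.*

*(iii) With $G_b(t)=\int_0^t\mathbf P_b(Y_s=b)\,ds$, we have $\xi_bt\le p_b(t)G_b(t)\le2\xi_bt$.*

**Proof.** For (i), cover $[0,kt]$ by $k$ intervals, and note that the stationary chain enters $b$ at rate $\sum_j\xi_ja_{jb}=\xi_b\deg_b$. Part (ii) holds because the jump rate is at most $D$. For (iii), the expected times spent at $b$ during $[0,t]$ and $[0,2t]$ are $\xi_bt$ and $2\xi_bt$. By the strong Markov property at the first visit, $p_b(t)G_b(t)$ lies between them. ∎

The stationary time reversal $(W_s)$ of $Y$ lives on the support of $\xi$ and has rates $\xi_ja_{ji}/\xi_i$. Its total jump rate at $i$ is $\deg_i$. Hence it satisfies Lemma 1(ii), and it has the same functions $p_B$.

For a $C^1$ function $f:[0,t]\to\mathbb R^n$ and a stopping time $\sigma\le t$, Dynkin's formula reads

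$$f_i(t)=\mathbf E_i\Big[f_{Y_\sigma}(t-\sigma)+\int_0^\sigma(\dot f+Lf)_{Y_s}(t-s)\,ds\Big].\tag{1}$$

If $\sigma$ is the first entrance time of $(Y_s,t-s)$ into a closed set, the stopped pair belongs to that set by right-continuity.

### 2.2 Multi-Agent Systems with Input Saturation

The system is

$$\dot x_i=\operatorname{sat}_h(u_i),\qquad u=-Lx,\qquad x(0)=z,\tag{2}$$

where $\operatorname{sat}_h(s)=\max\{-h,\min\{h,s\}\}$ and $h>0$. We take scalar states, since componentwise saturation decouples the coordinates. By Li et al. (2011) or Yi et al. (2017, Theorem 2), $x_i(t)-x_j(t)\to0$ for all $i,j$ and all $z$. The largest state is nonincreasing and the smallest is nondecreasing, so all states converge to a common number $\Phi(z)$, the *consensus value*. Without saturation it would be $\xi^\top z$.

**Remark 1.** The function $(D/h)x(t/D)$ solves (2) with level $1$ and Laplacian $L/D$. Lemmas 2–5 and the proofs of Theorems 1–3 are written in these units, so that $h=D=1$ there.

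Agent $i$ is *saturated upward* when $u_i>h$ and *saturated downward* when $u_i<-h$. The quantity

$$(\dot x+Lx)_i=\operatorname{sat}_h(u_i)-u_i$$

is negative in the first case, positive in the second, and zero otherwise.

**Lemma 2.** *Let $x,x'$ be the solutions starting from $z,z'$.*

*(i) We have $|x_i(t)-z_i|\le t$. If $i$ is saturated upward at time $t$, it is so throughout $[0,t]$, and $x_i(t)=z_i+t$. The same holds downward, with $x_i(t)=z_i-t$.*

*(ii) If $z'\ge z$, then $x'(t)-x(t)\ge e^{-t}(z'-z)$.*

**Proof.** (i) The first claim is the speed limit. When $u_i\ge1$,

$$\dot u_i=\sum_ja_{ij}\big(\operatorname{sat}_1(u_j)-1\big)\le0.$$

So $u_i$ cannot pass from a value at most $1$ to a value above $1$. The downward case is symmetric.

(ii) The difference $\delta=x'-x$ solves $\dot\delta=-\Theta(t)L\delta$, where $\Theta$ is diagonal with measurable entries in $[0,1]$. Thus $e^t\delta$ solves a linear system with the entrywise nonnegative matrix $I-\Theta L$. It starts nonnegative, so it is nondecreasing. ∎

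It follows that $\Phi$ is monotone. It is also odd and commutes with adding a constant to all states, so it is $1$-Lipschitz in the maximum norm.

Lemma 2(i) turns (2) into a problem with two obstacles, $z_i\pm t$. This is analogous to the transformation of the Stefan problem by Duvaut (1973). Our use of stopping rules follows the classical link between such problems and stopping games (Dynkin, 1969). Define

$$M_i(t;z)=\mathbf E_i\max_{s\le t}|z_{Y_s}|.$$

This function is continuous and nondecreasing in $t$, and is at least $|z_i|$.

**Lemma 3.** *The solution of (2) satisfies*

$$x_i(t)\le\mathbf E_i\sup_{s\le t}\big(z_{Y_s}-(t-s)\big),\qquad|x_i(t)|\le M_i(t;z).\tag{3}$$

*If each $z_j$ is either zero or distributed as $X$, then for $y>0$,*

$$\mathbb P\big(M_i(t;z)\ge y\big)\le\frac{2(1+t)}{y}\,m(y/2).\tag{4}$$

**Proof.** Let $\sigma$ be the first $s$ with $x_{Y_s}(t-s)=z_{Y_s}-(t-s)$. This equality holds at $s=t$. Before $\sigma$, the visited agent is not saturated downward, so the integrand in (1) for $f=x$ is nonpositive. This proves the first inequality in (3). Applying it to $\pm z$ gives the second. Finally,

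$$M_i(t;z)\le\frac y2+\sum_j\mathbf P_i(Y\text{ visits }j\text{ by time }t)\,|z_j|\,1_{\{|z_j|>y/2\}}.$$

Markov's inequality and Lemma 1(ii) give (4). ∎

## 3 CONSENSUS VALUE OF MULTI-AGENT SYSTEMS WITH INPUT SATURATION

We first consider fixed initial states, then random initial states on a fixed digraph, and finally growing networks.

### 3.1 Deterministic Initial States

For $z\ge0$, write $\{z>r\}=\{i:z_i>r\}$ and define

$$\mathcal C(z)=\int_0^\infty p_{\{z>r\}}(r/h)\,dr.$$

Replacing the time $r/h$ by $0$ gives the unsaturated value $\xi^\top z$.

**Theorem 1.** *Consider system (2) on a digraph with a directed spanning tree. For every $h>0$ and $z\ge0$,*

$$\tfrac1{16}\,\mathcal C(z)\le\Phi(z)\le2\,\mathcal C(z).$$

**Proof.** Suppose that the supremum in (3) exceeds $r>0$. Then, for some $k\ge0$, the walk visits $\{z>2^kr\}$ at a time $s$ with $(2^k-1)r\le t-s\le(2^{k+1}-1)r$. Averaging (3) over $\xi$ and using stationarity,

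$$\xi^\top x(t)\le\sum_{k\ge0}\int_0^\infty p_{\{z>2^kr\}}(2^kr)\,dr=2\,\mathcal C(z).$$

For the lower bound, let $\sigma\le t$ be the first $s$ with $x_{Y_s}(t-s)\ge t-s$. Since $z\ge0$, Lemma 2(i) shows that the visited agent is not saturated upward before $\sigma$. Hence (1) gives $\xi^\top x(t)\ge\mathbf E_\xi[t-\sigma]$.

Let $0<r\le t/2$. If $z_{Y_s}>4r$ and $r\le t-s\le2r$, then $x_{Y_s}(t-s)\ge2r\ge t-s$, and so $t-\sigma\ge r$. Therefore

$$\xi^\top x(t)\ge\int_0^{t/2}p_{\{z>4r\}}(r)\,dr\ge\frac14\int_0^{t/2}p_{\{z>4r\}}(4r)\,dr.$$

Letting $t\to\infty$ proves both bounds. ∎

**Remark 2.** For a single outlier of size $r>0$, Theorem 1 and Lemma 1(i) give

$$\Phi(r\mathbf e_b)\asymp r\,p_b(r/h)$$

with universal constants. Its weight $\xi_b$ is replaced by the probability that the walk finds it within time $r/h$. On an undirected star with unit weights, the hub has $\xi_b=1/n$ but $p_b(t)\ge1-e^{-t}$, so its influence does not vanish as $n$ grows.

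### 3.2 Random Initial States

Errors of opposite signs can cancel, and saturated agents can shield one another. Nevertheless, the variance has the same order as if the effects in Remark 2 added independently.

**Theorem 2.** *Consider system (2) on a digraph with a directed spanning tree and in-degrees at most $D$. Let $z_1,\dots,z_n$ be independent copies of $X$, where $\mathbb EX^2<\infty$, and put*

$$S=\sum_{b=1}^n\mathbb E\big[X^2\,p_b(|X|/h)^2\big].$$

*(i) $\operatorname{Var}\Phi(z)\le16\,(1+8D\,\mathbb E|X|/h)\,S$.*

*(ii) If $0$ is a median of $X$, then $\operatorname{Var}\Phi(z)\ge cS$, where $c>0$ depends only on the law of $DX/h$.*

The median condition can always be met by a shift, which leaves the variance unchanged. The idea of the proof is to change one initial state. The change can be amplified only while that agent is saturated, which gives (i). With probability bounded below, a change that leaves the agent late enough meets no agent able to block it, which gives (ii). The details are in Appendix A.

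### 3.3 Growing Networks

**Definition 1.** Let $\mathcal N$ be an infinite set of positive integers whose consecutive elements have bounded ratios. For $n\in\mathcal N$, let $\mathcal G_n$ have $n$ agents, a directed spanning tree, and in-degrees at most a fixed $D$. The family has *range profile* $\varphi$ if

$$p_b(t)\asymp\min\{1,\varphi(t)/n\}\quad\text{uniformly in }n,\ b\text{ and }t\ge0.\tag{5}$$

Here $\varphi:[0,\infty)\to[1,\infty)$ is continuous and nondecreasing, $\varphi(t)/t$ is nonincreasing, and $\int_1^\infty dt/(t\varphi(t))<\infty$.

In a large network, $\varphi(t)$ is the order of the expected number of agents visited by time $t$. Section 5 verifies (5) for expanders, rings and tori. Put

$$\psi(r)=r\,\varphi(r).$$

Our main result says that the classical conditions on $|X|$ must be imposed on $\psi(|X|)$ instead.

**Theorem 3.** *Consider system (2), with a fixed $h>0$, on a family with range profile $\varphi$. Let the initial states be independent copies of a real random variable $X$, and let $\Phi_n$ be the consensus value on $\mathcal G_n$.*

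*(i) There are constants $c_n$ with $\Phi_n-c_n\to0$ in probability if and only if $\psi(r)\bar F(r)\to0$ as $r\to\infty$.*

*(ii) There are constants $c_n$ with $\Phi_n-c_n$ bounded in probability if and only if $\psi\bar F$ is bounded.*

*(iii) $\operatorname{Var}\Phi_n=O(1/n)$ if and only if $\mathbb E[\psi(|X|)^2]<\infty$.*

*(iv) Suppose $X\ge0$. If $\mathbb E\psi(X)<\infty$, then $\Phi_n$ is bounded in probability. Otherwise $\Phi_n\to\infty$ in probability.*

*In (i) and (ii), $c_n$ may be any median of $\Phi_n$. In particular, $c_n=0$ works for symmetric $X$.*

**Corollary 1.** *In Theorem 3, suppose that $\varphi(t)=(1+t)^\nu$ with $0<\nu\le1$. Let $X$ be symmetric, with $\bar F(r)\asymp r^{-a}$ for large $r$ and $1<a<2+2\nu$. Then $n^{1-(1+\nu)/a}\,\Phi_n$ is bounded in probability and does not tend to zero in probability along any subsequence.*

For $1<a<1+\nu$, the error therefore grows as a power of $n$, although the sample mean converges to zero.

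Sufficiency in Theorem 3 comes from Theorem 2 and truncation. For necessity, we select network sizes at which one error is much larger than all others with probability bounded below. Both results are proved in Appendix B.

**Remark 3.** For skewed errors, $c_n$ cannot in general be taken to be $\mathbb EX$, even if $X$ is bounded. Let $X=R$ with probability $q\le h/(2DR)$, and $X=0$ otherwise. Theorem 1 and (B.3) give $\liminf_n\mathbb E\Phi_n\ge c\,\varphi(R)\,\mathbb EX$, with $c>0$ independent of $R$ and $q$. This exceeds $\mathbb EX$ for large $R$, while $\operatorname{Var}\Phi_n\to0$.

## 4 EVENT-TRIGGERED CONTROL

In the law of Yi et al. (2017), with scalar states,

$$\dot y_i=\operatorname{sat}_h\big(-(L\hat y)_i\big),\qquad y(0)=\hat y(0)=z,\tag{6}$$

where $\hat y_i$ is the state last broadcast by agent $i$. Each agent broadcasts just in time to maintain

$$|\hat y_i(t)-y_i(t)|^2\le\alpha_ie^{-\beta_it},\qquad\alpha_i,\beta_i>0.\tag{7}$$

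Their Theorem 4 states that, given a directed spanning tree, broadcast times do not accumulate and $y_i-y_j\to0$. Hence $L\hat y\to0$, the sum $\xi^\top y$ is eventually constant, and the states have a common limit $\hat\Phi(z)$.

**Theorem 4.** *Consider (6)–(7) on a digraph with a directed spanning tree and in-degrees at most $D$. Suppose that $\alpha_i\le\alpha$ and $\beta_i\ge\beta>0$ for all $i$. Then, for every $z$,*

$$|\hat\Phi(z)-\Phi(z)|\le4D\sqrt\alpha/\beta.\tag{8}$$

*Consequently, on a family with a range profile and fixed $\alpha,\beta$, parts (ii) and (iv) of Theorem 3 hold for $\hat\Phi_n$. So does Corollary 1 when $a<1+\nu$.*

**Proof.** As in Lemma 2, the difference $\delta=y-x$ satisfies

$$\dot\delta=-\Theta L\delta-\Theta L(\hat y-y),\qquad\delta(0)=0,$$

with $\Theta$ diagonal and its entries in $[0,1]$. The matrix $\Theta L$ is a Laplacian, so the transition matrices of the homogeneous equation are row stochastic. By (7), the forcing has maximum norm at most $2D\sqrt\alpha\,e^{-\beta t/2}$. Variation of constants gives (8). The remaining assertions are unaffected by a perturbation that is bounded uniformly in $n$. ∎

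**Remark 4.** Under the condition in Theorem 3(i), the bound (8) shows that $|\hat\Phi_n-c_n|\le4D\sqrt\alpha/\beta+o(1)$ in probability. We do not prove convergence to zero for fixed $\alpha$ and $\beta$.

## 5 EXAMPLES

The amplification can be computed exactly on the complete graph with weights $1/n$. Let $z=r\mathbf e_b$ with $r>h$, and let $n$ be large. The other agents move together at speed $g/n$, where $g$ is their distance from agent $b$. We have $\dot g=-h-g/n$ until $g=g_0=nh/(n-1)$, and $\dot g=-g$ afterwards. Hence

$$n\,\Phi(r\mathbf e_b)=\int_{g_0}^r\frac{g\,dg}{h+g/n}+g_0\longrightarrow\frac{r^2+h^2}{2h}.$$

Without saturation, the left side equals $r$.

We next verify (5) for three families. All are balanced, so $\xi_b=1/n$ and the unsaturated protocol returns the sample mean.

*Expanders.* Consider undirected graphs with sizes as in Definition 1, degrees at most $D$, and second smallest Laplacian eigenvalue at least $\lambda>0$. The spectral decomposition and the bound on the jump rate give

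$$\max\{1/n,e^{-Ds}\}\le\mathbf P_b(Y_s=b)\le1/n+e^{-\lambda s}.$$

Thus $G_b(t)\asymp\min\{t,1\}+t/n$, and Lemma 1(iii) gives $\varphi(t)=1+t$.

*Directed rings.* With unit weights, $np_b(t)$ is the expectation of $\min\{n,1+\Pi_t\}$, where $\Pi_t$ is Poisson with mean $t$. Again $\varphi(t)=1+t$.

*Tori.* Fix a dimension $d$, and take the undirected torus with unit weights and $n=\ell^d$ agents, $\ell\ge3$. Then

$$\mathbf P_b(Y_s=b)=\Big(\frac1\ell\sum_{j=0}^{\ell-1}e^{-4s\sin^2(\pi j/\ell)}\Big)^d\asymp(1+s)^{-d/2}+\frac1n.$$

Lemma 1(iii) gives (5) with $\varphi(t)\asymp t\big/\int_0^t(1+s)^{-d/2}ds$.

Theorem 3 now yields the following necessary and sufficient conditions. The first row is classical.

| Network | $\varphi(t)$ | Weak law | Variance $O(1/n)$ |
|---|---|---|---|
| Any of these, without saturation | – | $r\bar F(r)\to0$ | $\mathbb EX^2<\infty$ |
| Undirected ring | $\sqrt{1+t}$ | $r^{3/2}\bar F(r)\to0$ | $\mathbb E\lvert X\rvert^3<\infty$ |
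| Torus, $d=2$ | $\frac{1+t}{\log(e+t)}$ | $\frac{r^2}{\log r}\bar F(r)\to0$ | $\mathbb E\frac{X^4}{\log^2(e+\lvert X\rvert)}<\infty$ |
| Torus with $d\ge3$, directed ring, expander | $1+t$ | $r^2\bar F(r)\to0$ | $\mathbb EX^4<\infty$ |

For example, Student errors with three degrees of freedom give an error of order $n^{-1/3}$ on expanders, instead of $n^{-1/2}$. Symmetric errors with tail exponent $7/4$ give order $n^{-1/7}$ on undirected rings and order $n^{1/7}$ on expanders. Better connectivity can therefore make the result less accurate.

## 6 CONCLUSION

Saturation lasts only a finite time, but during that time it gives distant agents extra weight in the consensus value. We measured this weight by hitting probabilities and obtained two-sided estimates for the value and its variance. For i.i.d. initial states on networks with a range profile, these lead to exact conditions for the law of large numbers. Limit distributions, unequal saturation levels, and convergence to zero under fixed triggering parameters remain open.

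## A Proof of Theorem 2

We first bound the influence of one agent from above and from below.

**Lemma 4.** *Let $z,z'$ differ only at $b$. Suppose that, in both solutions, agent $b$ is unsaturated at all times greater than $T\ge0$. Then*

$$|\Phi(z')-\Phi(z)|\le|z'_b-z_b|\,p_b(T).$$

**Proof.** Assume $r=z'_b-z_b>0$ and put $\delta=x'-x$. Lemma 2(ii) and translation invariance give $0\le\delta_j\le r$ for all $j$.

The inequality $(\dot\delta+L\delta)_j>0$ requires $j$ to be saturated downward in $x'$ or upward in $x$. For $j\ne b$, either case forces $\delta_j=0$ by Lemma 2(i), because $z_j=z'_j$. For $j=b$, neither case occurs after time $T$.

Fix $t>T$. Let $\sigma$ be the first $s$ at which either $\delta_{Y_s}(t-s)=0$, or $Y_s=b$ and $t-s\le T$. One of these holds at $s=t$. The integrand in (1) for $f=\delta$ is nonpositive before $\sigma$. The stopped value is at most $r$, and it is zero unless $Y$ visits $b$ during $[t-T,t]$. Hence $\xi^\top\delta(t)\le r\,p_b(T)$. Let $t\to\infty$. ∎

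Given $z$, call a pair $(j,s)$ *quiet* if $M_j(s;z)\le s/4$.

**Lemma 5.** *Let $z_b=0$, $r>0$ and $\tau\ge r/8$. Put $\eta=r/16$ if $\tau=r/8$, and $\eta=re^{-2\tau}/16$ otherwise. Let $\zeta$ be the first time $s\ge\tau$ with $W_s=b$. Let $Q$ be the event that $\zeta\le2\tau$ and $(W_s,s)$ is quiet for all $s\ge\zeta$. Then*

$$\Phi(z+r\mathbf e_b)-\Phi(z)\ge\eta\,\mathbf P(Q).$$

*In particular, if $\max_j|z_j|\le r/32$, then*

$$\Phi(z+r\mathbf e_b)-\Phi(z)\ge r\,p_b(r)/128.\tag{A.1}$$

**Proof.** Let $x'$ start from $z+r\mathbf e_b$, and put $\delta=x'-x\ge0$. Lemma 2 gives $\delta_b(s)\ge\max\{r-2s,\,re^{-s}\}$. Thus $\delta_b\ge\eta$ on $[\tau,2\tau]$. Also $\eta\le\tau/2$.

Let $(j,s)$ be quiet, with $s\ge\tau$. By (3), $|x_j(s)-z_j|\le s/2$, so $j$ is unsaturated in $x$ at time $s$. If it is saturated upward in $x'$, then

$$\delta_j(s)\ge z_j+s-x_j(s)\ge s/2\ge\eta.$$

Hence $(\dot\delta+L\delta)_j(s)\ge0$ at every such pair with $\delta_j(s)<\eta$.

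Fix $t>2\tau$ and realize the stationary walk as $Y_s=W_{(t-s)-}$. Let $\sigma$ be the infimum of the times $s\le t-\tau$ at which $\delta_{Y_s}(t-s)\ge\eta$ or $(Y_s,t-s)$ is not quiet. Set $\sigma=t-\tau$ if there is no such time. By (1),

$$\xi^\top\delta(t)\ge\mathbf E\,\delta_{Y_\sigma}(t-\sigma).$$

On $Q$, there is almost surely an $s_1\in(\zeta,2\tau)$ with $W=b$ on $[\zeta,s_1]$. By continuity of $M$, all pairs $(Y_s,t-s)$ with $s\le t-s_1$ are quiet. The last of them is $(b,s_1)$, where $\delta\ge\eta$. So the stopped value is at least $\eta$ on $Q$, and it is nonnegative elsewhere. Letting $t\to\infty$ proves the first claim.

For (A.1), take $\tau=r/8$. Every pair with $s\ge\tau$ is then quiet, so $\mathbf P(Q)=p_b(r/8)\ge p_b(r)/8$. ∎

From now on $z$ is random, and $z^b$ denotes $z$ with its $b$-th entry replaced by zero.

**Proof of Theorem 2(i).** Since $|\Phi(z)|\le\max_j|z_j|$, the consensus value is square integrable. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

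$$\operatorname{Var}\Phi(z)\le\sum_b\mathbb E\big(\Phi(z)-\Phi(z^b)\big)^2.$$

Let $T_b$ be the supremum of the times at which $b$ is saturated in the solution from $z$ or from $z^b$, with $T_b=0$ if there are none. By Lemma 4, the $b$-th term is at most $\mathbb E[z_b^2\,p_b(T_b)^2]$.

If $T_b>t$, Lemma 2(i) and (3) give $t\le2|z_b|+M_b(t;z^b)$. Put $t_b=\max\{1,4|z_b|\}$. Since $z^b$ is independent of $z_b$, (4) gives, for $t\ge t_b$,

$$\mathbb P(T_b>t\mid z_b)\le\mathbb P\big(M_b(t;z^b)\ge t/2\big)\le8\,m(t/4).$$

Integrating against $d(p_b^2)$ and using Lemma 1(i),

$$\begin{aligned}\mathbb E[p_b(T_b)^2\mid z_b]&\le p_b(t_b)^2+8\,\mathbb E\big[|X|\,p_b(4|X|)^2\big]\\&\le16\,p_b(|z_b|)^2+128\,\mathbb E\big[|X|\,p_b(|X|)^2\big].\end{aligned}\tag{A.2}$$

For an independent copy $X'$ of $X$,

$$|X||X'|\,(|X|-|X'|)\,\big(p_b(|X|)^2-p_b(|X'|)^2\big)\ge0.$$

Taking expectations gives

$$\mathbb EX^2\cdot\mathbb E\big[|X|\,p_b(|X|)^2\big]\le\mathbb E|X|\cdot\mathbb E\big[X^2p_b(|X|)^2\big].$$

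Multiply (A.2) by $z_b^2$, take expectations, apply this inequality, and sum over $b$. ∎

**Proof of Theorem 2(ii).** Choose $t_0\ge1$ with $1152\,\mathbb E[X^2;|X|>t_0/8]\le1/2$. For $r>0$, apply Lemma 5 to $z^b$ with $\tau=\max\{t_0,r/8\}$. Then $\eta\ge re^{-2t_0}/16$. Put $s_k=2^k\tau$.

Suppose that $\zeta\le2\tau$ but $Q$ fails. Then, for some $k\ge0$, an agent $j$ visited by $W$ during $[\zeta,2s_k]$ has $M_j(2s_k;z^b)\ge s_k/4$. For each fixed $j$, (4) bounds the probability of this inequality by $24\,m(s_k/8)$. Given $\zeta\le2\tau$, the expected number of agents visited during $[\zeta,2s_k]$ is at most $3s_k$, by the strong Markov property and Lemma 1(ii).

The walk is independent of $z^b$. So, given $\zeta\le2\tau$, the joint probability that $Q$ fails is at most

$$72\sum_{k\ge0}s_k\,m(s_k/8)\le1152\,\mathbb E[X^2;|X|>\tau/8]\le\tfrac12.$$

Here we used that the numbers $s_k<8|X|$ sum to at most $16|X|$. It follows that $\mathbb E\,\mathbf P(Q)\ge p_b(\tau)/2\ge p_b(r)/16$.

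Let $g_b(r)=\mathbb E\,\Phi(z^b+r\mathbf e_b)$. The estimate above, applied to both $X$ and $-X$, gives

$$|g_b(r)-g_b(0)|\ge\frac{e^{-2t_0}}{256}\,|r|\,p_b(|r|),\qquad r\in\mathbb R.$$

Since $g_b$ is nondecreasing, $g_b(0)$ is a median of $g_b(X)$. A median lies within one standard deviation of the mean, so

$$\operatorname{Var}g_b(X)\ge\tfrac12\,\mathbb E\big(g_b(X)-g_b(0)\big)^2.$$

Finally, $g_b(z_b)=\mathbb E[\Phi(z)\mid z_b]$. After centering, these are the projections of $\Phi(z)$ onto mutually orthogonal subspaces, namely the first terms of Hoeffding's decomposition. Thus $\operatorname{Var}\Phi(z)\ge\sum_b\operatorname{Var}g_b(X)\ge2^{-17}e^{-4t_0}S$. ∎

## B Proofs of Theorem 3 and Corollary 1

Since $\varphi(t)/t$ is nonincreasing, $\psi(Kr)\le K^2\psi(r)$ for $K\ge1$. The change of units in Remark 1 therefore preserves (5) and all conditions on $X$. The conditions in (i)–(iii) are also invariant under shifts, so for these parts we assume that $0$ is a median of $X$. Put $\varepsilon=\psi\bar F$. The constants $c,C$ below do not depend on $n$ or $r$.

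**Sufficiency in (i) and (ii).** We use the truncation from the classical weak law. If $\varepsilon$ is bounded, the integral condition in Definition 1 gives $\mathbb E|X|<\infty$. Let $\Phi_n^r$ be the consensus value when all initial states with $|z_j|>r$ are replaced by zero. Theorem 2(i) and (5) give

$$\mathbb P(\Phi_n\ne\Phi_n^r)\le n\bar F(r),\qquad\operatorname{Var}\Phi_n^r\le\frac Cn\int_0^r\bar F\,d(\psi^2)=\frac{2C}n\int_0^r\varepsilon\,d\psi.\tag{B.1}$$

Choose $r$ with $\psi(r)=Kn$. The two bounds become

$$\frac{\varepsilon(r)}K\qquad\text{and}\qquad\frac{2CK}{\psi(r)}\int_0^r\varepsilon\,d\psi.$$

If $\varepsilon\to0$, both tend to zero with $K=1$, and Chebyshev's inequality proves sufficiency in (i).

If $\varepsilon$ is bounded, take $K$ large. For each $\gamma>0$, we obtain intervals of length independent of $n$ that contain $\Phi_n$ with probability at least $1-\gamma$. An interval of probability greater than $1/2$ contains every median. This proves sufficiency in (ii) and the assertion about medians. For symmetric $X$, zero is a median of $\Phi_n$ because $\Phi$ is odd.

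**A lower bound on fluctuations.** Suppose that $n\bar F(r/32)\le1/2$, and put $\Delta=r\min_bp_b(r)/256$. We claim that

$$\mathbb P(|\Phi_n-v|\ge\Delta)\ge n\bar F(r)/8\qquad\text{for every }v\in\mathbb R.\tag{B.2}$$

After a change of sign, we may assume $\mathbb P(X>r)\ge\bar F(r)/2$. The event $H_b=\{|z_j|\le r/32\text{ for all }j\ne b\}$ has probability at least $1/2$. On $H_b$, (A.1) implies that

$$\Phi(z^b)\le v-\Delta\qquad\text{or}\qquad\Phi(z^b+r\mathbf e_b)\ge v+\Delta.$$

Suppose that the first inequality has probability at least $1/4$ for some $b$. It is independent of the event $z_b\le0$, so monotonicity gives $\mathbb P(\Phi_n\le v-\Delta)\ge1/8\ge n\bar F(r)/8$.

Otherwise, each of the $n$ events

$$H_b\cap\{\Phi(z^b+r\mathbf e_b)\ge v+\Delta\}\cap\{z_b>r\}$$

has probability at least $\bar F(r)/8$. These events are disjoint, and each implies $\Phi_n\ge v+\Delta$. This proves (B.2).

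**Necessity in (i) and (ii).** Let $0<\theta<\limsup_{r\to\infty}\varepsilon(r)$. We first show that there are arbitrarily large $r$ with

$$\varepsilon(r)\ge\theta\qquad\text{and}\qquad\bar F(r/32)\le32^3\bar F(r).$$

If the second inequality fails at $r$, then $\varepsilon(r/32)\ge32\,\varepsilon(r)$. Fix $R$, start from a very large $r$ with $\varepsilon(r)\ge\theta$, and divide by $32$ as long as the second inequality fails. Reaching $[0,R]$ after $k$ steps would give $32^k\theta\le\psi(R)$. This is impossible if the starting point is large enough, so the process stops at a suitable $r>R$.

For such a large $r$, choose the largest $n\in\mathcal N$ with $n\bar F(r)\le32^{-3}/2$. Then (B.2) applies. The bounded ratios in $\mathcal N$ give $n\bar F(r)\ge c$, and in particular $n\to\infty$ with $r$. By (5),

$$\Delta\ge c\min\{r,\psi(r)/n\}\ge c\min\{r,\varepsilon(r)\}\ge c\theta.$$

Thus, for infinitely many $n$,

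$$\inf_v\mathbb P(|\Phi_n-v|\ge c\theta)\ge c/8,$$

where $c>0$ does not depend on $\theta$. If $\limsup\varepsilon>0$, this rules out the convergence in (i). If $\varepsilon$ is unbounded, $\theta$ can be arbitrarily large, which rules out the boundedness in (ii).

**Part (iii).** Sufficiency follows from Theorem 2(i) and (5). Conversely, suppose that $\operatorname{Var}\Phi_n=O(1/n)$. Fix an $n$ with finite variance, and choose $K$ with $\mathbb P(|X|\le K)>0$. When $|z_b|\ge32K$ and all other states lie in $[-K,K]$, (A.1) and oddness give

$$|\Phi_n|\ge\xi_b|z_b|/128-K.$$

Since $\xi_b=p_b(0)>0$, it follows that $\mathbb EX^2<\infty$. Theorem 2(ii) now gives, for all $n$,

$$n\operatorname{Var}\Phi_n\ge c\,\mathbb E\big[X^2\min\{n,\varphi(|X|)\}^2\big].$$

Monotone convergence yields $\mathbb E[\psi(|X|)^2]<\infty$.

**Part (iv).** Fix $r>0$ and put $q=\bar F(r)$. Let $N$ be the number of agents visited by the stationary walk during $[0,r]$. Then $\mathbf EN=\sum_bp_b(r)\asymp\min\{n,\varphi(r)\}$. After the first visit to any agent, the expected number of further new agents is at most $r$. Hence $\mathbf E\binom N2\le r\,\mathbf EN$.

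Define $\pi_n(r)=\mathbb E\,p_{\{z>r\}}(r)=\mathbf E[1-(1-q)^N]$. Bonferroni's inequalities and $N\ge1$ give

$$\max\{q,\ q(1-qr)\,\mathbf EN\}\le\pi_n(r)\le q\,\mathbf EN.\tag{B.3}$$

Also $\psi(r)/2\le\int_0^r\varphi\le\psi(r)$, so $\int_0^\infty\varphi\bar F$ is finite exactly when $\mathbb E\psi(X)$ is. In that case, Theorem 1 and (B.3) show that $\mathbb E\Phi_n$ is bounded. As $\Phi_n\ge0$, it is bounded in probability.

Now let $\mathbb E\psi(X)=\infty$. Then $\int_0^\infty\liminf_n\pi_n(r)\,dr=\infty$. If $\mathbb EX=\infty$, this follows from the first lower bound in (B.3). Otherwise $r\bar F(r)\to0$, and it follows from the second.

For each $K$, monotonicity shows that $\Phi_n$ is at least the consensus value of the states $\min\{z_j,K\}$. The latter has variance $O(1/n)$ by Theorem 2(i), and mean at least $\frac1{16}\int_0^K\pi_n$ by Theorem 1. By Fatou's lemma, the lower limit of this mean is arbitrarily large when $K$ is large. Hence $\Phi_n\to\infty$ in probability. ∎

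**Proof of Corollary 1.** Take $r=Kn^{1/a}$. The bounds in (B.1) are at most

$$CK^{-a}\qquad\text{and}\qquad CK^{2+2\nu-a}\,n^{2(1+\nu)/a-2}.$$

By symmetry, $\mathbb E\Phi_n^r=0$. Chebyshev's inequality therefore proves boundedness in probability of the rescaled value.

For the lower bound, fix $K$ so large that $n\bar F(r/32)\le1/2$. Then $n\bar F(r)$ is bounded away from zero. Since $\nu<a$, we have $\varphi(r)/n\to0$, and (5) gives $\Delta\ge c\,n^{(1+\nu)/a-1}$ for all large $n$. Inequality (B.2) with $v=0$ completes the proof. ∎
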